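# Approximate projections are nonexpansive: sharp tolerances for a Halpern algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the η-approximate projection onto a closed convex subset of a Hilbert space is nonexpansive in the Hausdorff distance. We then use it in the Douglas–Rachford algorithm with Halpern weights $1/(k+2)$ and relaxation in $(0,2)$, for solvable variational inequalities whose cost mapping is maximal monotone and has an exactly evaluated resolvent. For every sequence of tolerances, we determine the dimension-free worst-case residual up to a factor depending only on the relaxation. In particular, tolerances of order $1/(k^2\log k)$ preserve the rate $O(1/n)$, and tolerances of order $1/k^2$ do not. If consecutive approximate projections are chosen consistently, which is always possible, the tolerances $(k+2)^{-p}$ suffice for every $p>1$.

**Keywords:** multivalued variational inequality, approximate projection, Hausdorff distance, Halpern iteration, worst-case rate.

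## 1 INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Given $F:H\to2^H$, the multivalued variational inequality (MVI) asks for $x^*\in C$ and $u^*\in F(x^*)$ with
$$\langle u^*,x-x^*\rangle\ge0\quad\forall x\in C.$$
Since the metric projection $P_C$ may be expensive, one often accepts any point of the set
$$P_C^\eta(x)=\{y\in C:\ \langle x-y,u-y\rangle\le\eta\ \ \forall u\in C\},\qquad\eta\ge0.$$
Membership in this set is the usual stopping test of a conditional gradient subroutine [2].

In [1], such approximate projections are combined with Halpern steps of weight $\alpha_k$, under the conditions $\eta_k\le\alpha_k^3$ and $\sum\eta_k^{1/4}<\infty$. That algorithm contains two multivalued mappings and treats them differently. The cost $F$ is assumed Lipschitz in the Hausdorff distance, and its second value in each iteration is chosen in a ball determined by the first. The value of $P_C^\eta$ is chosen arbitrarily. This suggests a question:

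*Is $P_C^\eta$ itself Lipschitz in the Hausdorff distance, and how much is lost by choosing its values arbitrarily rather than consistently?*

The $\varepsilon$-subdifferential of a finite convex function on $\mathbb R^n$ is locally Hausdorff–Lipschitz, with a constant of order $1/\varepsilon$ [3]. Lauga and Vaiter [4] show that inexact proximal mappings of the present type are Lipschitz up to an additive term of order $\sqrt\eta$. We prove that $P_C^\eta$ has Hausdorff–Lipschitz constant at most one, for all $C$ and $\eta$.

The exact Halpern iteration with $\alpha_k=1/(k+2)$ has residual $O(1/n)$ [5], which is optimal [6]. Its inexact versions are usually analysed through the norms $\delta_k$ of the errors. After work of Diakonikolas [7], Liang, Xu, Toh and Zhu [8] obtained the same rate when $\sum k^2\delta_k^2<\infty$; see [9] for relaxed and preconditioned versions. For approximate projections one has $\delta_k=\sqrt{\eta_k}$, so this condition requires $p>3$ when $\eta_k=\alpha_k^p$. For a different method, the dual Halpern iteration with a horizon fixed in advance, Lee [10] obtained an error term of order $\sum_j\delta_j/(n-j+2)$.

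We study the Halpern form of the Douglas–Rachford method [11], with $\alpha_k=1/(k+2)$, relaxation in $(0,2)$, a maximal monotone cost and one approximate projection per step. Let $R$ be the initial distance to the fixed point set. We prove that the worst-case squared residual after $n$ steps has the order of
$$\frac{R^2+E_n}{(n+1)^2},\qquad E_n:=\sum_{j=0}^n\frac{(j+1)^2\eta_j}{n+1-j}.\tag{1}$$
The rate $O(1/n)$ holds on every solvable problem if and only if $\{E_n\}$ is bounded. For $\eta_k=\alpha_k^p$ this means $p>2$. With consistent choices, $p>1$ is enough.

It is known that errors of this variational type enter distance and objective estimates additively [12, 13]. The main new step here is Lemma 4.2, which controls the last residual by comparing iterates at all dyadic time lags. Our lower bounds use plane rotations, as in the exact examples of [14], and the consistent case uses the potential function of [7].

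Section 2 collects notation and a known result. Section 3 proves nonexpansiveness. Section 4 presents the algorithm and its analysis.

## 2 PRELIMINARIES

The point $P_C(x)$ is the only element of $P_C^0(x)$. If $y\in P_C^\eta(x)$ and $y'\in P_C^{\eta'}(x')$, adding the two defining inequalities gives
$$\langle y-y',(x-y)-(x'-y')\rangle\ge-\eta-\eta'.\tag{2}$$
In particular, $\|y-P_C(x)\|\le\sqrt\eta$.

**Definition 2.1.** The Hausdorff distance between nonempty bounded sets is
$$\rho(A,B)=\max\Big\{\sup_{a\in A}\operatorname{dist}(a,B),\ \sup_{b\in B}\operatorname{dist}(b,A)\Big\}.$$
A multivalued mapping $G$ is *nonexpansive* if $\rho(G(x),G(x'))\le\|x-x'\|$ for all $x,x'$.

From now on, $\alpha_k=1/(k+2)$.

**Lemma 2.2** ([15], [5]). *Let $T:H\to H$ be nonexpansive with a fixed point. Put $q=P_{\operatorname{Fix}T}(x^0)$ and $R=\|x^0-q\|$. Define $\bar x^0=x^0$ and $\bar x^{k+1}=\alpha_kx^0+(1-\alpha_k)T\bar x^k$. Then $\bar x^k\to q$ strongly, and $\|\bar x^k-T\bar x^k\|\le2R/(k+1)$.*

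By induction, $\|T\bar x^k-q\|\le\|\bar x^k-q\|\le R$. Hence
$$\|T\bar x^k-x^0\|\le2R,\qquad\|\bar x^{k+1}-\bar x^k\|\le\frac{4R}{k+1}.\tag{3}$$

## 3 NONEXPANSIVENESS OF THE APPROXIMATE PROJECTION

The proof below represents an approximate projection as an exact projection in one more dimension.

**Theorem 3.1.** *Let $x,x'\in H$ and $\eta,\eta'\ge0$. For every $y\in P_C^\eta(x)$ there is $y'\in P_C^{\eta'}(x')$ such that*
$$\langle y-y',(x-y)-(x'-y')\rangle\ge-(\sqrt\eta-\sqrt{\eta'})^2.\tag{4}$$
*Consequently,*
$$\rho\big(P_C^\eta(x),P_C^{\eta'}(x')\big)\le\|x-x'\|+|\sqrt\eta-\sqrt{\eta'}|.$$
*Neither coefficient on the right can be reduced in general.*

*Proof.* Let $\widehat C\subset H\times\mathbb R$ be the closed convex hull of $C\times\{0\}$ and the point $(y,\sqrt\eta)$. For $u\in C$,
$$\big\langle(x-y,\sqrt\eta),(u-y,-\sqrt\eta)\big\rangle=\langle x-y,u-y\rangle-\eta\le0.$$
Therefore $P_{\widehat C}(x,2\sqrt\eta)=(y,\sqrt\eta)$.

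Set $(y',t)=P_{\widehat C}(x',2\sqrt{\eta'})$. Since $\widehat C\subset C\times\mathbb R$, we have $y'\in C$. Testing this projection against $(u,0)$ gives
$$\langle x'-y',u-y'\rangle\le t(2\sqrt{\eta'}-t)\le\eta'.$$
Thus $y'\in P_C^{\eta'}(x')$.

Put $a=\sqrt\eta-\sqrt{\eta'}$ and $b=\sqrt\eta-t$. Inequality (2) for the two exact projections onto $\widehat C$ reads
$$\langle y-y',(x-y)-(x'-y')\rangle+b(2a-b)\ge0.$$
As $b(2a-b)\le a^2$, we obtain (4).

By (4), $\|y-y'\|^2\le\|y-y'\|\|x-x'\|+a^2$, so $\|y-y'\|\le\|x-x'\|+|a|$. The Hausdorff estimate follows by symmetry. For sharpness, note that $P_H^\eta(x)=\{x\}$ and, in $\mathbb R$, $P_{[0,\infty)}^\eta(0)=[0,\sqrt\eta]$. □

We call two approximate projections *consistent* if they satisfy (4). This condition places $y'$ in a ball centred at $y+(x'-x)/2$, much like the rule for choosing cost values in [1].

**Example 3.2.** Let $C=\{y:s_i(y)\ge0,\ i=1,\dots,m\}$, where the $s_i$ are continuous affine functions that are all positive at some point. For $\eta>0$, let $y$ minimize
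$$\tfrac12\|y-x\|^2-\frac\eta m\sum_i\log s_i(y).$$
The optimality condition gives
$$\langle x-y,u-y\rangle=\frac\eta m\sum_i\Big(1-\frac{s_i(u)}{s_i(y)}\Big)\le\eta\quad\forall u\in C.$$
For two such points $y,y'$, put $t_i=s_i(y')/s_i(y)$. The left side of (4) equals $\frac1m\sum_i(\eta t_i+\eta'/t_i)-\eta-\eta'$, which is at least $-(\sqrt\eta-\sqrt{\eta'})^2$. So points on logarithmic barrier paths are automatically consistent.

## 4 HALPERN ALGORITHM WITH APPROXIMATE PROJECTIONS

We work under two conditions.

**A1.** $F:H\to2^H$ is maximal monotone.

**A2.** Problem (MVI) has a solution.

**Algorithm 4.1.** Fix $x^0\in H$, $\lambda>0$, $\gamma\in(0,2)$ and tolerances $\eta_k\ge0$. Let $J=(I+\lambda F)^{-1}$. For $k=0,1,\dots$:

*Step 1.* Choose any $y^k\in P_C^{\eta_k}(x^k)$.

*Step 2.* Compute $z^k=J(2y^k-x^k)$, $d^k=y^k-z^k$ and $w^k=x^k-\gamma d^k$.

*Step 3.* Put $x^{k+1}=\alpha_kx^0+(1-\alpha_k)w^k$.

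We call $\|d^k\|$ the *residual*. It certifies an approximate solution: the vector $v^k=(d^k+y^k-x^k)/\lambda$ belongs to $F(z^k)$, and
$$\|z^k-y^k\|=\|d^k\|,\qquad\lambda\langle v^k,u-y^k\rangle\ge-\|d^k\|\|u-y^k\|-\eta_k\quad\forall u\in C.$$

The exact step is $Tx=x-\gamma\big(P_Cx-J(2P_Cx-x)\big)$. If $(x^*,u^*)$ solves (MVI), then $x^*-\lambda u^*\in\operatorname{Fix}T$. Conversely, $P_C$ maps every fixed point of $T$ to a solution. Put $\kappa=\min\{1/4,(2-\gamma)/\gamma\}$.

**Lemma 4.1.** *Let $y\in P_C^\eta(x)$ and $y'\in P_C^{\eta'}(x')$, and form $d,w,d',w'$ as in Step 2. Write $\Delta x=x-x'$, and similarly for the other variables. Then*
$$\langle\Delta d,\Delta x\rangle\ge\|\Delta d\|^2+\langle\Delta y,\Delta x-\Delta y\rangle,\tag{5}$$
$$\|\Delta w\|^2+\kappa\|\Delta w-\Delta x\|^2\le\|\Delta x\|^2+4(\eta+\eta').\tag{6}$$

*Proof.* Monotonicity of $F$ gives $\langle\Delta d+\Delta y-\Delta x,\Delta y-\Delta d\rangle\ge0$, which is (5). By (5) and (2),
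$$\|\Delta w\|^2\le\|\Delta x\|^2-\gamma(2-\gamma)\|\Delta d\|^2+2\gamma(\eta+\eta').$$
This implies (6), because $\Delta w-\Delta x=-\gamma\Delta d$. □

In particular, $T$ is nonexpansive. We use $q$, $R$ and $\bar x^k$ as in Lemma 2.2.

**Lemma 4.2.** *Let $0<\kappa\le1/4$ and $K=8(1+1/\kappa)$. Let $p_0,\dots,p_N\in H$, where $N\ge1$, and put $h_k=p_{k+1}-p_k$. Suppose that nonnegative numbers $A,B,\beta,\varepsilon_0,\dots,\varepsilon_{N-1}$ satisfy*
$$\|p_i-p_j\|^2\le A(i-j)^2+B\qquad(0\le j<i\le N)\tag{7}$$
*and, for $0\le j<i<N$,*
$$\|p_{i+1}-p_{j+1}\|^2+\kappa\|h_i-h_j\|^2\le\|p_i-p_j\|^2+\varepsilon_i+\varepsilon_j+\beta(i-j)^2.\tag{8}$$
*Then*
$$\|h_{N-1}\|^2\le A+2\beta N+K\Big(\frac BN+\sum_{j=0}^{N-1}\frac{\varepsilon_j}{N-j}\Big).$$

*Proof.* For integers $1\le m\le t\le N$, define
$$a_m(t)=\frac{\|p_t-p_{t-m}\|^2}{m^2},\qquad e_m(t)=\frac1{m^2}\sum_{j=t-m}^{t-1}\varepsilon_j,\qquad b_m(t)=a_m(t)+2e_m(t).$$
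With $c=2\kappa/m\le1/2$, write
$$(\mathcal Lf)_m(t)=(1+c)f_m(t)-(1-c)f_m(t-m)-2cf_{2m}(t).$$

*A recursion between the lags $m$ and $2m$.* Let $t\ge2m$. Summing (8) over the pairs $(k,k-m)$ with $t-m\le k<t$ gives
$$a_m(t)+\frac\kappa{m^2}\sum_{k=t-m}^{t-1}\|h_k-h_{k-m}\|^2\le a_m(t-m)+e_m(t)+e_m(t-m)+\beta m.$$
By the Cauchy–Schwarz inequality and the parallelogram law,
$$m\sum_{k=t-m}^{t-1}\|h_k-h_{k-m}\|^2\ge\|p_t-2p_{t-m}+p_{t-2m}\|^2=2m^2\big(a_m(t)+a_m(t-m)-2a_{2m}(t)\big).$$
Hence $(\mathcal La)_m(t)\le e_m(t)+e_m(t-m)+\beta m$. Since $2(1-c)\ge1$ and $3+2c\le4$, it follows that
$$(\mathcal Lb)_m(t)\le4e_m(t)+\beta m.\tag{9}$$

*A comparison function.* Put $u_m(s)=(s+m^2/\kappa)^{-1}$ for integers $s\ge1$, and $u_m(s)=0$ for $s\le0$. If $s>m$, then $u_{2m}(s)\ge u_m(s)/4$ and $u_m(s-m)\le2u_m(s)$. Therefore
$$(\mathcal Lu)_m(s)=12m\,u_m(s)u_{2m}(s)-(1-c)m\,u_m(s)u_m(s-m)\ge0.$$
If $1\le s\le m$, then
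$$(\mathcal Lu)_m(s)\ge(1-c)u_m(s)\ge\frac4{Km^2}.$$
Define
$$U_m(t)=A+2\beta t+KBu_m(t)+K\sum_{j=0}^{N-1}\varepsilon_ju_m(t-j).$$
The operator $\mathcal L$ annihilates constants and sends the function $t$ to $(1-c)m\ge m/2$. Thus, for $t\ge2m$,
$$(\mathcal LU)_m(t)\ge4e_m(t)+\beta m.\tag{10}$$

*Induction.* We prove $b_m(t)\le U_m(t)$ by induction on $t-m$. If $t<2m$, this follows from (7), because $Ku_m(s)\ge2/m^2$ for $1\le s\le2m$. If $t\ge2m$, then (9) and (10) give
$$(1+c)(U-b)_m(t)\ge(1-c)(U-b)_m(t-m)+2c(U-b)_{2m}(t).$$
Both terms on the right have induction parameter $t-2m$, so they are nonnegative.

Taking $m=1$, $t=N$ and using $u_1(s)\le1/s$ completes the proof. □

Put $W_n=\sum_{j=0}^n(j+1)^2\eta_j$. With $E_n$ as in (1), we have $W_n\le(n+1)E_n$.

**Lemma 4.3.** *For all $k\ge0$,*
$$(k+2)^2\|x^{k+1}-\bar x^{k+1}\|^2=(k+1)^2\|w^k-T\bar x^k\|^2\le4W_k.$$

*Proof.* The equality follows from Step 3. By (6), $\|w^k-T\bar x^k\|^2\le\|x^k-\bar x^k\|^2+4\eta_k$. Now use induction on $k$. □

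The next lemma supplies the pieces of the lower bound. Call a nonempty set $I\subset\{0,\dots,n\}$ an *$n$-cell* if both $\lfloor\log_2(j+1)\rfloor$ and $\lfloor\log_2(n+1-j)\rfloor$ are constant for $j\in I$. The only $n$-cell containing $n$ is $\{n\}$.

**Lemma 4.4.** *Let $I$ be an $n$-cell, and regard $\mathbb C$ as a real plane. There are a closed disc $C$ centred at $0$, a mapping $F(x)=\mathrm i\tau x/\lambda$ with $0<\tau\le1$, and a run of Algorithm 4.1 from $x^0=0$, with $y^k=x^k$ for $k\notin I$, such that*
$$(n+1)^2|d^n|^2\ge\frac{\gamma^2}{128}\sum_{j\in I}\frac{(j+1)^2\eta_j}{n+1-j}.\tag{11}$$
*If $n\notin I$, this run also satisfies*
$$(n+1)^2|x^n|^2\ge\frac{\gamma^2}{32}\sum_{j\in I}(j+1)^2\eta_j.\tag{12}$$

*Proof.* Let $C$ have radius $r=(\sum_{j\in I}\eta_j)^{1/2}$. The case $r=0$ is trivial, so assume $r>0$. Let $L$ be the power of two with $L\le n+1-j<2L$ on $I$. Choose $\tau$ so that $s:=\tau^2/(1+\tau^2)=1/(4L)$, and put
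$$\mu=\frac{\mathrm i\tau}{1+\mathrm i\tau},\qquad\omega=\frac{1-\mathrm i\tau}{1+\mathrm i\tau},\qquad\zeta=1-\gamma\mu.$$
Then $|\omega|=1$, $|\mu|^2=s$ and $|\zeta|^2=1-\gamma(2-\gamma)s\in[1-s,1]$.

Take $y^k=x^k-\xi_k$, where $|\xi_k|=\eta_k/(2r)$ for $k\in I$ and $\xi_k=0$ otherwise. Steps 2 and 3 give
$$d^k=\mu x^k+\omega\xi_k,\qquad(k+1)x^k=-\gamma\omega\sum_{j<k}\zeta^{k-1-j}(j+1)\xi_j.\tag{13}$$
Hence $|y^k|\le2\sum_j|\xi_j|=r$. Moreover, $\langle\xi_k,u-y^k\rangle\le2r|\xi_k|\le\eta_k$ for $u\in C$. So Step 1 is satisfied, whatever the arguments of the $\xi_k$.

If $I=\{n\}$, then $|d^n|^2=\eta_n/4$, and (11) holds. Otherwise, choose the arguments so that $\zeta^{n-1-j}\xi_j\ge0$ for $j\in I$. For these $j$,
$$|\zeta|^{2(n-1-j)}\ge(1-s)^{2L}\ge\tfrac12.$$
With $\ell=\min_{j\in I}(j+1)$, formula (13) gives $(n+1)^2|x^n|^2\ge\gamma^2\ell^2r^2/8$. Since $j+1\le2\ell$ on $I$, this proves (12). Finally, $|d^n|^2=|x^n|^2/(4L)$, which yields (11). □

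Runs belonging to pairwise disjoint cells can be combined, even if there are countably many cells with different values of $n$. Take the Hilbert sum of the planes, the product of the discs within it, and the diagonal mapping $F$. This mapping is bounded, linear and skew, hence maximal monotone, and $0\in\operatorname{Fix}T$. Each iterate has finitely many nonzero components. At each step at most one component has an error, so Step 1 holds with tolerance $\eta_k$.

**Theorem 4.5.** *There are constants $c_1,c_2>0$, depending only on $\gamma\in(0,2)$, with the following properties.*

*(i) Under A1 and A2, every run of Algorithm 4.1 satisfies*
$$(n+1)^2\|d^n\|^2\le c_2(R^2+E_n)\quad\forall n\ge0.$$

*(ii) For every $n$, $R_0\ge0$ and $\{\eta_k\}$, there are a problem of dimension $O(\log(n+2))$, with $C$ compact and $F$ linear and skew, and a run with $R\le R_0$, such that*
$$(n+1)^2\|d^n\|^2\ge c_1(R_0^2+E_n).$$

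*Proof.* (i) Put $M=n+1$, $k_0=\lfloor n/2\rfloor$, $N=M-k_0$ and $Q=R^2+E_n$. Then $k_0+1\ge M/2$ and $M/2\le N\le M$. We apply Lemma 4.2 to $x^{k_0},\dots,x^{n+1}$.

By Lemma 4.3 and (3),
$$\|x^k-\bar x^k\|^2\le\frac{16E_n}M\quad(k_0\le k\le n+1),\qquad\|w^k-x^0\|^2\le32Q\quad(k_0\le k\le n).\tag{14}$$
Also $\|\bar x^{k+1}-\bar x^k\|\le8R/M$ for $k\ge k_0$. Thus (7) holds with $A=128Q/M^2$ and $B=128Q/M$.

To verify (8), let $k_0\le j<i\le n$. Step 3 gives
$$x^{i+1}-x^{j+1}=(1-\alpha_j)(w^i-w^j)+\alpha_jg,\qquad g=\frac{i-j}{i+2}(w^i-x^0).$$
The function $\Phi(p)=\|p\|^2+\kappa\|p-(x^i-x^j)\|^2$ is convex. By (6) and $\kappa\le1/4$,
$$\Phi(w^i-w^j)\le\|x^i-x^j\|^2+4(\eta_i+\eta_j),\qquad\Phi(g)\le\|x^i-x^j\|^2+\tfrac32\|g\|^2.$$
Convexity and (14) therefore give
$$\Phi(x^{i+1}-x^{j+1})\le\|x^i-x^j\|^2+4(\eta_i+\eta_j)+\frac{384Q}{M^3}(i-j)^2.$$
This is (8) with $\varepsilon_{j-k_0}=4\eta_j$ and $\beta=384Q/M^3$.

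Since $\sum_{j=k_0}^n\eta_j/(n+1-j)\le4E_n/M^2$, Lemma 4.2 yields
$$\|x^{n+1}-x^n\|^2\le(896+272K)\,Q/M^2.$$
Assertion (i) now follows from (14) and the identity $\gamma d^n=x^n-x^{n+1}+\alpha_n(x^0-w^n)$.

(ii) Partition $\{0,\dots,n\}$ into its maximal $n$-cells. There are $O(\log(n+2))$ of them, because both defining functions are monotone. By (11), their combined run satisfies $(n+1)^2\|d^n\|^2\ge\gamma^2E_n/128$.

Add one more plane, with $\tau=1$, a disc of radius $R_0$, starting point $R_0$ and no errors. There $(k+1)x^k=R_0\sum_{j=0}^k\zeta^j$, so the iterates stay in the disc. In this plane,
$$(n+1)|d^n|=\frac{R_0|1-\zeta^{n+1}|}\gamma\ge\frac{R_0(1-|\zeta|^2)}{2\gamma}=\frac{(2-\gamma)R_0}4.$$
Adding the squared residuals proves (ii). □

**Theorem 4.6.** *Fix $\lambda>0$, $\gamma\in(0,2)$ and $\{\eta_k\}$. Consider all runs of Algorithm 4.1 on all problems satisfying A1 and A2, in arbitrary Hilbert spaces.*

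*(i) Every run satisfies $x^n\to q$ strongly if and only if $W_n=o(n^2)$. In that case $y^n$ converges strongly to the solution $P_C(q)$ of (MVI).*

*(ii) Every run satisfies $\|d^n\|=O(1/n)$ if and only if $\sup_nE_n<\infty$.*

*Proof.* If $W_n=o(n^2)$, Lemmas 2.2 and 4.3 give $x^n\to q$. Moreover $\eta_n\to0$, so
$$\|y^n-P_C(q)\|\le\sqrt{\eta_n}+\|x^n-q\|\to0.$$
Sufficiency in (ii) is Theorem 4.5(i).

For necessity, take integers $0=n_0<n_1<\cdots$. Partition each interval $(n_{l-1},n_l]$ into $n_l$-cells, and combine all the resulting runs. This gives one problem and one run, with $x^0=q=0$. By (11) and (12),
$$(n_l+1)^2\|d^{n_l}\|^2\ge\frac{\gamma^2}{128}\big(E_{n_l}-W_{n_{l-1}}\big),$$
$$(n_l+1)^2\|x^{n_l}\|^2\ge\frac{\gamma^2}{32}\big(W_{n_l-1}-W_{n_{l-1}}\big).$$
If $\{E_n\}$ is unbounded, choose the $n_l$ successively so that $E_{n_l}\ge W_{n_{l-1}}+l$. Then $n\|d^n\|$ is unbounded.

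If $\limsup W_n/n^2>c>0$, choose them so that $W_{n_l-1}-W_{n_{l-1}}\ge c(n_l+1)^2$. Then $x^n$ does not converge strongly to $q$. □

For $\eta_k=\alpha_k^2/\log(k+2)$, splitting the sum in (1) at $j=n/2$ shows that $\{E_n\}$ is bounded. For $\eta_k=\alpha_k^2$, the quantity $E_n$ has order $\log n$, so the worst-case residual has order $\sqrt{\log n}/n$.

We turn to consistent choices. By Theorem 3.1, a consistent $y^{k+1}$ exists whatever $y^k$ was chosen.

**Theorem 4.7.** *Assume A1 and A2, and suppose that every two consecutive approximate projections in Algorithm 4.1 are consistent. Put $\theta_k=(\sqrt{\eta_{k+1}}-\sqrt{\eta_k})^2$. Then*
$$\|d^n\|\le\frac{2(R+\sqrt{G_n})}{\gamma(n+1)},\qquad G_n=(n+1)\eta_n+\sum_{k<n}(k+1)(k+2)\theta_k.$$
*If $\eta_k=\alpha_k^p$ with $p>1$, then $\|d^n\|=O(1/n)$ and $x^n\to q$ strongly. For $0<p\le1$, convergence to $q$ can fail, even in $\mathbb R$.*

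*Proof.* Let $r^k=\gamma d^k$ and
$$V_k=\tfrac12k(k+1)\|r^k\|^2+(k+1)\langle r^k,x^k-x^0\rangle.$$
Step 3 can be written in the two forms
$$(k+2)(x^{k+1}-x^k)=x^0-x^k-(k+1)r^k,$$
$$(k+1)(x^{k+1}-x^k)=x^0-x^{k+1}-(k+1)r^k.$$
Pairing the first with $r^k$ and the second with $r^{k+1}$, we find
$$V_k-V_{k+1}=(k+1)(k+2)\Big(\langle r^{k+1}-r^k,x^{k+1}-x^k\rangle-\tfrac12\|r^{k+1}-r^k\|^2\Big).$$
By (4), (5) and $\gamma<2$, the last bracket is at least $-2\theta_k$. As $V_0=0$, we get $V_n\le2\sum_{k<n}(k+1)(k+2)\theta_k$.

Applying (2) and (5) at $x^n$ and $q$ gives $\langle r^n,x^n-q\rangle\ge\frac12\|r^n\|^2-2\eta_n$. With $X=(n+1)\|r^n\|$, this implies
$$V_n\ge\tfrac12X^2-RX-2(n+1)\eta_n.$$
Thus $X^2-2RX\le4G_n$, and so $X\le2R+2\sqrt{G_n}$.

If $\eta_k=\alpha_k^p$, then $\theta_k\le\frac{p^2}4(k+2)^{-p-2}$. For $p>1$, the sequence $\{G_n\}$ is therefore bounded. Also $W_n=o(n^2)$, so Theorem 4.6(i) applies.

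For $0<p\le1$, take $C=[0,\infty)$, $F=0$ and $x^0=q=0$, with the barrier points of Example 3.2. Then $y^k>0$ and $d^k=-\eta_k/y^k$, whence
$$(k+2)x^{k+1}-(k+1)x^k=\frac{\gamma(k+1)\eta_k}{y^k}\ge\frac\gamma{2y^k}.$$
If $x^k\to0$, then $y^k\to0$, and these increments tend to $+\infty$. This forces $x^k\to+\infty$, a contradiction. □

**Remark 4.8.** Theorem 4.5(i) cannot be deduced from the size of the errors alone. Suppose Step 1 required only $y^k\in C$ and $\|y^k-P_C(x^k)\|\le\sqrt{\eta_k}$. In (13) we could then take $C=\mathbb C$, $s=1/(4n)$, $\xi_n=0$ and $|\xi_j|=\sqrt{\eta_j}$ for $j<n$. Aligning the arguments gives
$$(n+1)|d^n|\ge\frac\gamma{\sqrt{8n}}\sum_{j<n}(j+1)\sqrt{\eta_j}.$$
For $\eta_k=\alpha_k^p$, the right side is unbounded whenever $p<3$.

**Remark 4.9.** Let $F$ be affine and monotone, with Lipschitz constant less than $1/\lambda$. Then the resolvent can be avoided. Take
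$$y\in P_C^\eta(x-\lambda F(x)),\qquad d=\tfrac12\big(x-y-\lambda(F(x)-F(y))\big).$$
This is the direction of [1], with its adaptive factor fixed at $1/2$. Inequality (2) and monotonicity give $2\langle\Delta d,\Delta y\rangle\ge-\eta-\eta'$. The bound $\|\Delta x-\Delta y-2\Delta d\|\le\|\Delta x-\Delta y\|$ gives $\langle\Delta d,\Delta x-\Delta y\rangle\ge\|\Delta d\|^2$.

Hence $w=x-\gamma d$ satisfies (6), which is the only property of Steps 1 and 2 used to prove Theorem 4.5(i). That upper bound therefore holds for this explicit method, with $R$ the distance from $x^0$ to the solution set.

## 5 CONCLUSIONS

The approximate projection is a nonexpansive multivalued mapping. For Algorithm 4.1 under A1 and A2, formula (1) gives the worst-case squared residual for every tolerance sequence, up to constants depending on $\gamma$. For $\eta_k=\alpha_k^p$, the rate $O(1/n)$ together with convergence to the nearest fixed point is guaranteed exactly when $p>2$ for arbitrary approximate projections, and exactly when $p>1$ for consistent ones.

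These rates do not cover the pseudomonotone costs or the demicontractive constraints of [1]. The lower bounds for arbitrary choices use growing or infinite dimension, and the worst case in a fixed dimension is not determined here. Nor do we estimate the cost of computing a consistent choice for a general set $C$.
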